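# A SHORT CONVERGENCE PROOF FOR AN ACTIVE-SET NEWTON METHOD FOR MATHEMATICAL PROGRAMS WITH COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Izmailov and Solodov proved local quadratic convergence of their active-set Newton method for mathematical programs with complementarity constraints (MPCC). They assume Lipschitzian second derivatives, the MPCC linear independence constraint qualification, and the standard second-order sufficient condition. We give a short, self-contained proof under the same assumptions, both when the active set is identified once and when it is identified at every iteration. No perturbation theory, dual error bound, or Hoffman's lemma is used. For the second version of the method, the proof also gives quadratic convergence of the iterates together with their Lagrange multiplier estimates, including a boundary case for which this was not asserted in the original local theorem.

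**Key words.** mathematical program with complementarity constraints, active-set identification, Newton method, error bound, quadratic convergence

**AMS subject classifications.** 90C30, 90C33, 49M37, 65K10

## 1. Introduction

This note concerns the *mathematical program with complementarity constraints* (MPCC)

$$\min f(x)\quad\text{s.t.}\quad G(x)\ge 0,\quad H(x)\ge 0,\quad \langle G(x),H(x)\rangle\le 0. \tag{1.1}$$

Throughout, $\bar x$ is a feasible point, and $f:\mathbf R^n\to\mathbf R$ and $G,H:\mathbf R^n\to\mathbf R^m$ have Lipschitzian second derivatives near $\bar x$. Our aim is a simpler proof of the main results of Izmailov and Solodov [9, Theorems 2.1 and 2.4].

We begin with notation that treats $G$ and $H$ together. Put $J=\{1,\dots,2m\}$ and

$$(g_1,\dots,g_{2m})=(G,H),\qquad (h_1,\dots,h_{2m})=(H,G),\qquad g_0=-\langle G,H\rangle .$$

The indices $i$ and $m+i$ are called *partners*, so $h_j$ is the constraint paired with $g_j$. The Lagrangian and the MPCC-Lagrangian are

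$$L(x,\lambda)=f(x)-\sum_{j=0}^{2m}\lambda_jg_j(x),\qquad \mathcal L(x,\mu)=f(x)-\sum_{j\in J}\mu_jg_j(x).$$

Their gradients and Hessians in $x$ are denoted by the subscripts $x$ and $xx$. The *natural residual* of the Karush–Kuhn–Tucker (KKT) system is

$$\Phi(x,\lambda)=\big(L_x(x,\lambda),\ \min\{\lambda_0,g_0(x)\},\dots,\min\{\lambda_{2m},g_{2m}(x)\}\big),$$

and $\Lambda(\bar x)=\{\lambda\mid\Phi(\bar x,\lambda)=0\}$ is the set of Lagrange multipliers. Let

$$A=\{j\in J\mid g_j(\bar x)=0\},\qquad S=\{j\in J\mid h_j(\bar x)>0\}.$$

By feasibility, $A$ contains at least one index of each pair, $S\subset A$, and $h_j(\bar x)=0$ for $j\in J\setminus S$. In the notation of [9], $A$ represents $I_G$ and $I_H$, while $S$ represents $I_G\setminus I_H$ and $I_H\setminus I_G$.

An *MPCC-multiplier* is a vector $\bar\mu\in\mathbf R^{2m}$ with $\mathcal L_x(\bar x,\bar\mu)=0$ that vanishes outside $A$ and is nonnegative on $A\setminus S$. The *MPCC linear independence constraint qualification* (MPCC-LICQ) is the condition

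$$g_j'(\bar x),\ j\in A,\quad\text{are linearly independent.} \tag{1.2}$$

Under (1.2) there is at most one MPCC-multiplier. The *second-order sufficient condition* (SOSC) for $\bar\lambda\in\Lambda(\bar x)$ is

$$L_{xx}(\bar x,\bar\lambda)[\xi,\xi]>0\quad\forall\,\xi\in C\setminus\{0\}, \tag{1.3}$$

where $C$ is the standard critical cone,

$$C=\{\xi\mid \langle f'(\bar x),\xi\rangle\le 0,\ \ \langle g_j'(\bar x),\xi\rangle\ge 0\ \ \forall\, j\in A\cup\{0\}\}.$$

This is the cone in [9, (1.11)], because

$$g_0'(\bar x)=-\sum_{j\in S}h_j(\bar x)g_j'(\bar x). \tag{1.4}$$

The two Lagrangians are linked by one identity. If $\lambda_j=\mu_j+\lambda_0h_j(\bar x)$ for all $j\in J$, then

$$L(x,\lambda)=\mathcal L(x,\mu)+\lambda_0\,\langle G(x)-G(\bar x),\,H(x)-H(\bar x)\rangle . \tag{1.5}$$

To check it, expand the inner product and use $\langle G(\bar x),H(\bar x)\rangle=0$. It yields the following known facts (see [4, Proposition 4.1] and [7, Proposition 1]).

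**PROPOSITION 1.1.** *Let $\bar\lambda\in\Lambda(\bar x)$. Define $\bar\mu_j=\bar\lambda_j-\bar\lambda_0h_j(\bar x)$ for $j\in J$, and*

$$\hat\lambda(s)=\big(s,\ (\bar\mu_j+sh_j(\bar x))_{j\in J}\big),\qquad \bar\nu=\max\big(\{0\}\cup\{-\bar\mu_j/h_j(\bar x)\mid j\in S\}\big).$$

*Then $\bar\mu$ is an MPCC-multiplier, and $\hat\lambda(s)\in\Lambda(\bar x)$ if and only if $s\ge\bar\nu$. In particular, $\bar\lambda_0\ge\bar\nu$.*

*Proof.* The last term of (1.5) has zero gradient at $\bar x$. Hence $L_x(\bar x,\hat\lambda(s))=\mathcal L_x(\bar x,\bar\mu)$ for all $s$, and this vector is zero because $\hat\lambda(\bar\lambda_0)=\bar\lambda$. For $j\in J\setminus S$ we have $\hat\lambda_j(s)=\bar\mu_j=\bar\lambda_j$, which is nonnegative, and is zero if $j\notin A$. So $\bar\mu$ is an MPCC-multiplier. The only remaining KKT conditions on $\hat\lambda(s)$ are $s\ge0$ and $\hat\lambda_j(s)\ge 0$ for $j\in S$. Together they say that $s\ge\bar\nu$. □

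The method of [9] estimates $A$ from the size of $\Phi$ and applies Newton's method to the Lagrange system of the *tightened problem*

$$\min f(x)\quad\text{s.t.}\quad g_j(x)=0,\ j\in A.$$

It is shown in [9] that, under (1.2) and (1.3), the iterates $(x^k,\mu^k)$ converge quadratically to $(\bar x,\bar\mu)$ from any start close enough to $(\bar x,\bar\lambda)$. That proof has two substantial parts.

The first part is correct identification of $A$. It is obtained by citing the primal-dual error bound of Hager and Gowda [5] and Fischer [3], and the identification theorem of Facchinei, Fischer, and Kanzow [2]. The error bound has since been extended to noncritical multipliers [8, 10, 12]. The usual route to it passes through a perturbed KKT system and uses Hoffman's lemma for the dual part; see the account in [11, section 3]. The second part shows that the Lagrange multiplier estimates stay near $\bar\lambda$ when identification is repeated. It takes an auxiliary dual sequence, two lemmas, a case distinction, and an induction on three inequalities. Later Newton-type methods for MPCC, such as those in [6, 13], solve different subproblems, and we are not aware of a shorter analysis of the method of [9].

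We shorten both parts. For the first, only the primal error bound is needed. That bound is known, and we begin its proof with the customary normalized sequence (cf. [1, 8, 10]). We then take the inner product with the limiting direction *before* passing to the limit. This removes the multiplier terms one by one, so no dual estimate, limiting dual direction, or property of polyhedral cones is required. For the second part, we observe that the Newton sequence does not depend on the later Lagrange multiplier estimates, and that $\lambda_0^k$ is a running maximum of a Lipschitzian function along that sequence. A single two-sided inequality then replaces the lemmas and the cases.

The same observation shows that, under (1.2) and (1.3) and from a close enough start, $(x^k,\lambda^k)$ converges quadratically also when $\bar\lambda_0=\bar\nu$. In [9, Theorem 2.4] this is asserted only for $\bar\lambda_0>\bar\nu$. The proofs in section 2 use only calculus, linear algebra, and compactness of the unit sphere.

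## 2. Local algorithms and their convergence

Fix $\theta\in(0,1)$, and estimate $A$ by

$$I(x,\lambda)=\{j\in J\mid g_j(x)\le\|\Phi(x,\lambda)\|^\theta\}.$$

For $I\subset J$, let $S(I)$ consist of the indices in $I$ whose partners are not in $I$. Thus $S(A)=S$. Define $M_I(x,\lambda)\in\mathbf R^{2m}$ by

$$M_I(x,\lambda)_j=\begin{cases}\lambda_j-\lambda_0h_j(x), & j\in S(I),\\ \lambda_j, & j\in I\setminus S(I),\\ 0, & j\in J\setminus I.\end{cases}$$

For $z=(x,\mu)$ with $\mu$ vanishing outside $I$, let

$$F_I(z)=\big(\mathcal L_x(x,\mu),\ (g_j(x))_{j\in I}\big),$$

regarded as a function of $x$ and $(\mu_j)_{j\in I}$. The first algorithm is [9, Algorithm 2.1].

**ALGORITHM 2.1. Preliminary step.** Choose $(x^0,\lambda^0)$.

**Identification step.** Put $I=I(x^0,\lambda^0)$ and $\mu^0=M_I(x^0,\lambda^0)$.

**Main step.** Generate $z^k=(x^k,\mu^k)$ by Newton's method for $F_I(z)=0$, keeping $\mu_j^k=0$ for $j\notin I$.

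We first justify the identification step. No constraint qualification is needed here.

**LEMMA 2.1.** *Let $\bar\lambda\in\Lambda(\bar x)$ satisfy SOSC (1.3). Then there is $c>0$ such that, for all $(x,\lambda)$ close enough to $(\bar x,\bar\lambda)$,*

$$\|x-\bar x\|\le c\,\|\Phi(x,\lambda)\|\qquad\text{and}\qquad I(x,\lambda)=A. \tag{2.1}$$

*Proof.* If the inequality fails, there are $(x^k,\lambda^k)\to(\bar x,\bar\lambda)$ with $t_k=\|x^k-\bar x\|>0$ and $\Phi(x^k,\lambda^k)=o(t_k)$. Passing to a subsequence, we may assume that $(x^k-\bar x)/t_k\to\xi\ne0$ and that, for each $j=0,\dots,2m$, the minimum in

$$\min\{\lambda_j^k,\,g_j(x^k)\}=o(t_k) \tag{2.2}$$

is attained by the same argument for all $k$.

Put $a_j=\langle g_j'(\bar x),\xi\rangle$. If $g_j(\bar x)=0$, then $a_j=\lim g_j(x^k)/t_k\ge0$ by (2.2). Moreover, for each $j$, either $\lambda_j^k=o(t_k)$ or $g_j(x^k)=o(t_k)$. The latter forces $g_j(\bar x)=0$ and $a_j=0$. In both cases

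$$\lambda_j^ka_j=o(t_k),$$

and in particular $\bar\lambda_ja_j=0$. Therefore $\langle f'(\bar x),\xi\rangle=\sum_j\bar\lambda_ja_j=0$. It follows that $\xi\in C$ and

$$\langle L_x(\bar x,\lambda^k),\xi\rangle=-\sum_{j=0}^{2m}\lambda_j^ka_j=o(t_k).$$

We also have $L_x(x^k,\lambda^k)=o(t_k)$. By the mean value theorem,

$$L_{xx}(\bar x,\bar\lambda)[\xi,\xi]=\lim_{k\to\infty}\frac{\langle L_x(x^k,\lambda^k)-L_x(\bar x,\lambda^k),\,\xi\rangle}{t_k}=0,$$

contrary to (1.3). This proves the inequality.

Now let $(x,\lambda)\to(\bar x,\bar\lambda)$, so that $r=\|\Phi(x,\lambda)\|\to0$. For $j\in A$ we have $g_j(x)=O(\|x-\bar x\|)=O(r)$, so eventually $g_j(x)\le r^\theta$. For $j\in J\setminus A$ we have $g_j(x)\to g_j(\bar x)>0$, so eventually $g_j(x)>r^\theta$. □

From now on we omit the subscript $I$ when $I=A$, and write

$$\bar z=(\bar x,\bar\mu),\qquad e_k=\|z^k-\bar z\|,\qquad \delta=\|(x^0-\bar x,\lambda^0-\bar\lambda)\|.$$

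Constants implied by $O(\cdot)$ depend neither on $k$ nor on the starting point.

**THEOREM 2.2.** *Let MPCC-LICQ (1.2) hold at $\bar x$, let $\bar\lambda\in\Lambda(\bar x)$ satisfy SOSC (1.3), and let $\bar\mu$ be the unique MPCC-multiplier. If $(x^0,\lambda^0)$ is close enough to $(\bar x,\bar\lambda)$, then Algorithm 2.1 is well defined, and $\{(x^k,\mu^k)\}$ converges to $(\bar x,\bar\mu)$ quadratically.*

*Proof.* By Lemma 2.1, $I=A$. By Proposition 1.1, $\bar\mu=M(\bar x,\bar\lambda)$ and $F(\bar z)=0$. Since $M$ is smooth, $e_0=O(\delta)$.

To see that $F'(\bar z)$ is nonsingular, let $(\xi,\eta)$ lie in its kernel:

$$\mathcal L_{xx}(\bar x,\bar\mu)\xi=\sum_{j\in A}\eta_jg_j'(\bar x),\qquad \langle g_j'(\bar x),\xi\rangle=0,\ \ j\in A. \tag{2.3}$$

Both $f'(\bar x)$ and $g_0'(\bar x)$ are linear combinations of $g_j'(\bar x)$, $j\in A$, by $F(\bar z)=0$ and (1.4). Hence $\xi\in C$. Differentiating (1.5) twice gives

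$$L_{xx}(\bar x,\bar\lambda)[\xi,\xi]=\mathcal L_{xx}(\bar x,\bar\mu)[\xi,\xi]+2\bar\lambda_0\sum_{i=1}^m\langle G_i'(\bar x),\xi\rangle\langle H_i'(\bar x),\xi\rangle .$$

The right-hand side is zero by (2.3), since $A$ contains an index of each pair. Thus $\xi=0$ by (1.3), and then $\eta=0$ by (1.2).

Near $\bar z$, therefore, $F'$ is Lipschitzian and has a bounded inverse. The Newton step satisfies

$$z^{k+1}-\bar z=F'(z^k)^{-1}\big(F(\bar z)-F(z^k)-F'(z^k)(\bar z-z^k)\big).$$

So there is $K>0$ such that, for small $\delta$ and by induction on $k$, all steps are well defined and

$$e_{k+1}\le Ke_k^2\le e_k/2,\qquad k=0,1,\dots. \tag{2.4}$$

This is the assertion. □

Theorem 2.2 is [9, Theorem 2.1]. There $\bar x$ is also assumed to be a local solution, which the proof does not need.

To repeat the identification at every iteration, one must recover a Lagrange multiplier estimate from $z=(x,\mu)$. Let

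$$\nu_I(z)=\max\big(\{0\}\cup\{-\mu_j/h_j(x)\mid j\in S(I)\}\big),$$

and let $\Psi_I(z,s)$ be the vector $\lambda$ with

$$\lambda_0=s,\qquad \lambda_j=\mu_j+sh_j(x),\ \ j\in S(I),\qquad \lambda_j=\mu_j,\ \ j\in J\setminus S(I).$$

The second algorithm is [9, Algorithm 2.2].

**ALGORITHM 2.2. Preliminary step.** Choose $(x^0,\lambda^0)$ and set $k=0$.

**Identification step.** Put $I=I(x^k,\lambda^k)$. If $k=0$, put $\mu^0=M_I(x^0,\lambda^0)$.

**Main step.** Obtain $z^{k+1}=(x^{k+1},\mu^{k+1})$ by one Newton step for $F_I(z)=0$ from $(x^k,(\mu_j^k)_{j\in I})$, with $\mu_j^{k+1}=0$ for $j\notin I$. Put

$$\lambda^{k+1}=\Psi_I\big(z^{k+1},\ \max\{\lambda_0^k,\nu_I(z^{k+1})\}\big).$$

Increase $k$ by 1 and return to the identification step.

For $I=A$, the maps $M$ and $\Psi$ are smooth. The function $\nu$ is well defined and Lipschitzian near $\bar z$, since $h_j(\bar x)>0$ for $j\in S$. Directly from the definitions,

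$$\nu(\bar z)=\bar\nu,\qquad \Psi(\bar z,s)=\hat\lambda(s),\qquad M(x,\Psi(z,s))=\mu, \tag{2.5}$$

where the last equality holds for every $z=(x,\mu)$ with $\mu$ vanishing outside $A$.

**THEOREM 2.3.** *Under the assumptions of Theorem 2.2, if $(x^0,\lambda^0)$ is close enough to $(\bar x,\bar\lambda)$, the following hold.*

(a) *Algorithm 2.2 is well defined, finds $I=A$ at every iteration, and generates the same sequence $\{(x^k,\mu^k)\}$ as Algorithm 2.1. In particular, this sequence converges to $(\bar x,\bar\mu)$ quadratically.*

(b) *The sequence $\{(x^k,\lambda^k)\}$ converges quadratically to $(\bar x,\lambda^*)$ for some $\lambda^*\in\Lambda(\bar x)$. If $\bar\lambda_0>\bar\nu$, then $\lambda^*=\hat\lambda(\lambda_0^0)$.*

*Proof.* (a) Let $\{z^k\}$ be the sequence of Algorithm 2.1. For $k\ge1$ define

$$s_k=\max\{\lambda_0^0,\ \nu(z^1),\dots,\nu(z^k)\},\qquad \lambda^k=\Psi(z^k,s_k).$$

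By (2.4), $e_k\le e_0=O(\delta)$, and so $\nu(z^k)=\bar\nu+O(\delta)$. Since $\bar\nu\le\bar\lambda_0$, we obtain

$$\bar\lambda_0-\delta\ \le\ s_k\ \le\ \bar\lambda_0+O(\delta). \tag{2.6}$$

As $\Psi(\bar z,\bar\lambda_0)=\bar\lambda$, all the points $(x^k,\lambda^k)$ lie within $O(\delta)$ of $(\bar x,\bar\lambda)$. For small $\delta$, Lemma 2.1 gives $I(x^k,\lambda^k)=A$ for every $k$. With $I=A$, the main step of Algorithm 2.2 takes $(z^k,\lambda^k)$ to $(z^{k+1},\lambda^{k+1})$. Hence these are exactly its iterates.

(b) The sequence $\{s_k\}$ is nondecreasing and bounded, so it has a limit $s_*$. Since $s_k\ge\nu(z^k)\to\bar\nu$, we have $s_*\ge\bar\nu$. Thus $\lambda^*=\hat\lambda(s_*)\in\Lambda(\bar x)$ by Proposition 1.1. Using $s_k\ge\nu(z^k)$ again, and the monotonicity of $\{e_k\}$, we get

$$0\le s_*-s_k\le\sup_{i\ge k}\big(\nu(z^i)-\nu(z^k)\big)=O(e_k),\qquad k\ge1.$$

Put $d_k=\|(x^k-\bar x,\lambda^k-\lambda^*)\|$. Since $\lambda^k=\Psi(z^k,s_k)$ and $\lambda^*=\Psi(\bar z,s_*)$, we have $d_k=O(e_k)$ for $k\ge1$. Conversely, $\mu^k=M(x^k,\lambda^k)$ and $\bar\mu=M(\bar x,\lambda^*)$ by (2.5) and the choice of $\mu^0$. So $e_k=O(d_k)$ for $k\ge0$. Therefore $d_k\to0$ and

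$$d_{k+1}=O(e_{k+1})=O(e_k^2)=O(d_k^2). \tag{2.7}$$

Finally, if $\bar\lambda_0>\bar\nu$ and $\delta$ is small, then $\nu(z^k)=\bar\nu+O(\delta)<\lambda_0^0$ for all $k$. Hence $s_*=\lambda_0^0$. □

Theorem 2.3 contains [9, Theorem 2.4], where the limit $\hat\lambda(\lambda_0^0)$ is written $\hat\lambda^0$.

## 3. A consequence for globalization

The hybrid schemes in [9, section 3.1] accept an active-set step when it reduces the KKT residual by a fixed factor $q\in(0,1)$. The estimate behind this test, obtained in the proof of [9, Theorem 3.3], also follows from the primal bound in (2.1).

**PROPOSITION 3.1.** *Under the assumptions of Theorem 2.2, if $(x^0,\lambda^0)$ is close enough to $(\bar x,\bar\lambda)$, then the iterates of Algorithm 2.2 satisfy*

$$\|\Phi(x^{k+1},\lambda^{k+1})\|=O\big(\|\Phi(x^k,\lambda^k)\|^2\big),\qquad k=0,1,\dots.$$

*Proof.* Put $r_k=\|\Phi(x^k,\lambda^k)\|$. All iterates lie within $O(\delta)$ of $(\bar x,\bar\lambda)$. By (2.1), $x^k-\bar x=O(r_k)$, and hence $L_x(\bar x,\lambda^k)=O(r_k)$. For $j\in J\setminus A$ we have $\lambda_j^k<g_j(x^k)$, so $|\lambda_j^k|\le r_k$. It follows that

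$$\lambda_j^k=\mu_j^k+\lambda_0^kh_j(\bar x)+O(r_k),\qquad j\in J.$$

By (1.5),

$$\sum_{j\in A}(\bar\mu_j-\mu_j^k)\,g_j'(\bar x)=\mathcal L_x(\bar x,\mu^k)=L_x(\bar x,\lambda^k)+O(r_k)=O(r_k).$$

Now (1.2) gives $e_k=O(r_k)$. Since $\Phi$ is locally Lipschitzian and vanishes at $(\bar x,\lambda^*)$, (2.7) yields $r_{k+1}=O(d_{k+1})=O(e_k^2)=O(r_k^2)$. □

The acceptance test in [9] uses the Fischer–Burmeister residual. Proposition 3.1 holds for that residual as well, by Tseng's inequalities [14], valid for all real $a$ and $b$:

$$(2-\sqrt2)\,|\min\{a,b\}|\le\big|\sqrt{a^2+b^2}-a-b\big|\le(2+\sqrt2)\,|\min\{a,b\}|.$$

Consequently, under (1.2) and (1.3), if Algorithm 3.1 or 3.2 of [9] attempts an active-set step close enough to $(\bar x,\bar\lambda)$, that step and all later ones are accepted, and Theorem 2.3 applies. Whether such an attempt is made depends on the outer phase, which we do not analyze here.
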